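# The Asymptotic Risk of Singular Value Soft-Thresholding Is Unimodal for Every Signal

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang proved that the mean square error (MSE) of coordinatewise soft-thresholding in Gaussian noise has at most one local minimum in the threshold, whatever the signal. In this paper, the corresponding property is established for soft-thresholding of singular values, in the limit of large matrices with a fixed aspect ratio. The signal spectrum is arbitrary, and the noise entries are i.i.d. with any centered law of finite variance. It is proved that half the derivative of the limiting MSE, divided by the fraction of singular values kept, increases with slope at least 1/5. For large finite matrices, all local minima up to the noise edge therefore merge into one asymptotically optimal point, uniformly over all signals. Supervised and unsupervised learning rules that find this point are given. It is also proved that the limiting error of nuclear-norm regularized least squares is quasi-convex in the regularization parameter, for noisy Gaussian measurements and any bounded signal spectrum. The main tool is a new inequality between a spectral density and its Hilbert transform.**

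***Index Terms*—Adaptive noise reduction, Hilbert transform, mean square error (MSE), nuclear norm, quasi-convexity, random matrices, singular value thresholding.**

## I. Introduction

A threshold is usually learned by descending some estimate of the MSE. This is safe only when the MSE has no spurious local minima. Zhang [1] proved that soft-thresholding in Gaussian noise has this property for every signal, although its MSE is not convex, and based the training of thresholding neural networks on it. He also noted that the conclusion depends on the noise distribution. Mousavi, Maleki, and Baraniuk [2] later proved the same quasi-convexity and deduced it for the asymptotic risk of the LASSO with Gaussian measurements. Convexity of a penalty does not by itself give a well-behaved tuning criterion. The cross-validation loss of ridge regression, for example, can have several local minima [3].

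When the signal is a matrix, the standard counterpart of soft-thresholding is singular value thresholding (SVT) [4]. It is a thresholding network whose orthogonal transform is computed from the noisy data. An unbiased estimate of its MSE is available for Gaussian noise [5]. The shape of the MSE is understood for special signals. For the least favorable signal of a given rank, it reduces to a convex function of the threshold [6]. For signals of fixed rank, explicit asymptotic formulas are known [7]. For general spectra, the optimal nonlinear shrinkage has been identified [8], [9]. To our knowledge, no analogue of the theorems of [1] and [2] is known for a general signal matrix.

Three questions arise. 1) Can the MSE of SVT have a spurious local minimum when the signal has singular values at many different levels? 2) Does the answer depend on the noise distribution? 3) What happens when the matrix is observed only through linear measurements?

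This paper answers these questions for large matrices. The limiting MSE is unimodal for every signal spectrum and every i.i.d. centered noise of finite variance. Its normalized gradient is in fact strongly monotone with a universal constant, which is false for scalar thresholding. Quasi-convexity carries over to nuclear-norm regularized least squares with Gaussian measurements. All the results are asymptotic. Exact uniqueness at a fixed matrix size is not proved.

The scalar proof adds up a differential inequality that holds for each coordinate. This route is not available here, because singular values repel one another and each depends on the whole signal. We use the repulsion instead. The noise carried by a singular component equals the repulsive force acting on it. We show that this force cannot grow along the spectrum unless enough spectral mass is passed on the way.

Section II formulates the problem and its limit. Section III contains the main theorem and its consequence for finite matrices. Section IV gives the learning algorithms, Section V treats linear measurements, and Section VI concludes. The longer proofs are in the Appendices.

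## II. Singular Value Soft-Thresholding

### A. The Noise Reduction Problem

Let $X$ be a deterministic real $m\times n$ matrix with $m\le n$. We observe

$$Y=X+Z. \tag{1}$$

The entries of $\sqrt n\,Z$ are i.i.d. with a fixed law of mean zero and variance one. Other known noise levels reduce to this one by scaling. We write $\sigma_i(A)$ for the singular values of $A$ and use the normalized quantities

$$\langle A,B\rangle=\frac1m\operatorname{tr}A^{\mathrm T}B,\qquad \|A\|^2=\langle A,A\rangle,\qquad |A|_*=\frac1m\sum_i\sigma_i(A).$$

If $Y=\sum_i y_iu_iv_i^{\mathrm T}$ is a singular value decomposition, the SVT estimate is

$$\hat X_t=\eta_t(Y)=\sum_i(y_i-t)_+u_iv_i^{\mathrm T},\qquad t\ge0.$$

Its loss is $L_n(t)=\|\hat X_t-X\|^2$ and its MSE is $J_n(t)=EL_n(t)$. The loss is continuous and piecewise quadratic. Its right derivative satisfies

$$\tfrac12L_n'(t)=tN_n(t)-D_n(t), \tag{2}$$

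where

$$N_n(t)=\frac1m\#\{i:y_i>t\},\qquad D_n(t)=\frac1m\sum_{y_i>t}u_i^{\mathrm T}Zv_i .$$

Thus $N_n$ is the fraction of components kept, and $D_n$ measures the noise in them.

### B. The Large-Matrix Limit

Throughout, $n\to\infty$ and $m/n\to c\in(0,1]$. The upper edge of the limiting noise spectrum is

$$t_0=1+\sqrt c .$$

Let $\nu_n$ be the empirical distribution of the singular values of $X$, regarded as a probability measure on $[0,\infty]$. This space of measures is weakly compact, so every signal sequence has a subsequence along which $\nu_n$ converges. Mass at $\infty$ represents singular values that grow without bound. We write $\nu/s$ for the image of $\nu$ under $x\mapsto x/s$.

*Proposition 1:* Suppose $\nu_n\to\nu$. Then $N_n$ and $D_n$ converge uniformly on bounded intervals, in probability and in mean, to functions $N=N_\nu$ and $D=D_\nu$. These depend only on $c$ and $\nu$, and are jointly continuous in $(\nu,t)$. Hence $L_n$ and $J_n$ converge to

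$$J(t)=J_\nu(t)=1+2\int_0^t[uN(u)-D(u)]\,du. \tag{3}$$

Moreover, $|D|\le t_0N$, and $T=\sup\{t:N(t)>0\}$ satisfies

$$T^2\ge t_0^2+\int x^2\,d\nu(x). \tag{4}$$

See Appendix A for the proof, which starts from the limit theorem of Dozier and Silverstein [10].

## III. On the Optimal Threshold

### A. The Optimal Solution of the Limiting Risk

For $0\le t<T$, define the normalized gradient

$$h(t)=\frac{J'(t)}{2N(t)}=t-\frac{D(t)}{N(t)}.$$

*Theorem 1:* For every $c\in(0,1]$ and every probability measure $\nu$ on $[0,\infty]$,

$$h(t')-h(t)\ge\frac{t'-t}{5},\qquad 0\le t<t'<T. \tag{5}$$

Consequently, there is a threshold $t^*=t^*(\nu)\in[0,t_0]$ such that

$$(t-t^*)J'(t)\ge\tfrac25N(t)(t-t^*)^2,\qquad t\ge0. \tag{6}$$

The risk $J$ is strictly decreasing on $[0,t^*]$, strictly increasing on $[t^*,T)$, and constant from $T$ on. If $\nu\ne\delta_0$, then $t^*<T$ and $t^*$ is the only global minimizer. In all cases, for every $t\ge 0$,

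$$J(t)-J(t^*)\ge\tfrac15\lim_{n\to\infty}\|\hat X_t-\hat X_{t^*}\|^2, \tag{7}$$

where the limit is in probability.

*Remarks:*

1) No assumption is made on the rank, the singular vectors, or the size of the signal. The noise law does not enter the limit.

2) The risk is not convex in general. If $\nu\ne\delta_0$ has bounded support, $J$ rises and then becomes constant.

3) The constant $1/5$ cannot be replaced by any number above $2/5$. For $X=0$, $-h(t)$ is the mean excess of the singular values above $t$. Their limiting density vanishes like a square root at $t_0$, so $h(t)\sim-\frac25(t_0-t)$ there.

4) Scalar thresholding has no such constant. For a zero signal in standard Gaussian noise, the corresponding function $h$ behaves like $-1/t$ for large $t$.

### B. Proof of Theorem 1

Let $Hp(y)=\pi^{-1}\,\mathrm{p.v.}\!\int p(x)(y-x)^{-1}dx$ denote the Hilbert transform. The first lemma describes the limit for a dense set of spectra.

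*Lemma 1:* Let $\nu$ be finitely supported in $[0,\infty)$. Then $N(t)=\int_t^\infty\rho$, where $p(y)=\frac{\pi c}2\rho(|y|)$ is Hölder continuous and compactly supported. Put $a=(1-c)/2$ and

$$k(y)=\frac{2a}{y}+2Hp(y),\qquad S(y)=y-k(y). \tag{8}$$

Then $a\,p(0)=0$, $D(t)=\int_t^\infty k\rho$ for $t>0$, and

$$S\text{ is nondecreasing on }(0,\infty),\qquad S(y)\ge0\ \text{ if } y>0 \text{ and } p(y)>0. \tag{9}$$

See Appendix B for the proof. The function $S$ is the optimal shrinkage rule of [9]. Its monotonicity is obtained by a Cauchy–Schwarz argument of the kind Biane [11] used for symmetric matrices. The main new step is the next lemma.

*Lemma 2:* Let $a\ge0$. Let $p\ge0$ be even, Hölder continuous, and compactly supported, with $a\,p(0)=0$. Suppose the functions (8) satisfy (9). Then

$$p(t)\,[k(y)-k(t)]\le\frac85\int_t^yp(x)\,dx,\qquad 0<t<y. \tag{10}$$

See Appendix C for the proof.

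*Proof of Theorem 1:* First let $\nu$ be finitely supported in $[0,\infty)$. The two lemmas give $\rho(t)[k(y)-k(t)]\le\frac85[N(t)-N(y)]$. Hence, for $0<t<T$,

$$
\begin{aligned}
1-h'(t)&=\frac{\rho(t)}{N(t)^2}\int_t^\infty[k(y)-k(t)]\rho(y)\,dy\\
&\le\frac{8}{5N(t)^2}\int_t^\infty[N(t)-N(y)]\rho(y)\,dy=\frac45 .
\end{aligned}
$$

This proves (5) for such $\nu$. These measures are dense, so (5) holds for every $\nu$ by the continuity in Proposition 1.

Let $t^*$ be the first point of $[0,t_0)$ at which $h\ge0$, and let $t^*=t_0$ if there is none. Since $h<0$ to the left of $t^*$, (5) gives $h(t)\le(t-t^*)/5$ there. If $t^*<T$, then $h(t^*)\ge0$; when $t^*=t_0$, this follows from $D\le t_0N$. Thus $h(t)\ge(t-t^*)/5$ on $[t^*,T)$. From $T$ on, $N=D=0$. This proves (6). If $\nu\neq\delta_0$, then $T>t_0\ge t^*$ by (4).

Finally, for $t_1<t_2$,

$$\|\hat X_{t_1}-\hat X_{t_2}\|^2=2\int_{t_1}^{t_2}(u-t_1)N_n(u)\,du .$$

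For $t>t^*$, (7) follows by integrating the bound on $J'$ in (6). For $t<t^*$, use also $\int_t^{t^*}(t^*-u)N(u)\,du\ge\int_t^{t^*}(u-t)N(u)\,du$, which holds because $N$ is nonincreasing. ∎

If $\nu=\delta_0$, then $t^*=t_0$. Otherwise $N(t_0)>0$. In both cases,

$$(t-t^*)J'(t)>0\qquad\text{for } t\in[0,t_0],\ t\ne t^*. \tag{11}$$

Since $J_\nu'(t)$ is continuous in $\nu$, (11) also shows that $t^*(\nu)$ is continuous.

### C. Large Finite Matrices

The interval $[0,t_0]$ is the natural search range for a threshold. The next theorem shows that restricting the search to it loses nothing asymptotically, and that all local minima in it merge.

*Theorem 2:* Take any sequence of signals in (1), and put $t_n^*=t^*(\nu_n)$. Let $\mathcal M_n$ be the set of local minimizers of $L_n$ on $[0,t_0]$. Then, in probability,

$$\sup_{t\in\mathcal M_n}|t-t_n^*|\to0,\qquad \sup_{t\in\mathcal M_n}L_n(t)-\inf_{u\ge0}L_n(u)\to0. \tag{12}$$

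The same holds, deterministically, with $J_n$ in place of $L_n$.

*Proof:* By passing to subsequences, we may assume $\nu_n\to\nu$. Then $t_n^*\to t^*$. Fix $\gamma>0$. By (11) and Proposition 1, with probability tending to one, $L_n'<0$ on $[0,t^*-\gamma]$ and $L_n'>0$ on $[t^*+\gamma,t_0]$. This proves the first limit. It also proves the second with the infimum restricted to $[0,t_0]$.

For larger thresholds, Ky Fan's inequality gives $D_n(t)-tN_n(t)\le\frac1m\sum_i(\sigma_i(Z)-t)_+$. Integrating (2), we obtain for all $u\ge t_0$

$$L_n(t_0)-L_n(u)\le\frac1m\sum_i(\sigma_i(Z)-t_0)_+^2\le\|Z\|^2-\frac1m\sum_i\min\{\sigma_i(Z),t_0\}^2 .$$

By the Marchenko–Pastur law, the mean of the right side tends to zero. This proves (12). Taking expectations in each step gives the result for $J_n$. ∎

Since the signal sequence is arbitrary, (12) holds uniformly over all signals. The excess loss is measured against the total noise energy. For signals of rank $o(n)$, the theorem places all local minima near $t_0$, but gives no bound on their relative excess loss.

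## IV. Learning Algorithms toward the Optimal Solution

By (11), the sign of the gradient is enough to find the optimal threshold. In (2), only $D_n$ is unknown.

### A. Supervised Learning with a Noisy Reference

As in [1], suppose a second observation $Y'=X+Z'$ is available. Let $Z'$ be independent of $Z$, with independent centered entries of variance $O(1/n)$. We use

$$\hat D(t)=\frac1m\sum_{y_i>t}u_i^{\mathrm T}(Y-Y')v_i. \tag{13}$$

### B. Unsupervised Learning

Without a reference, we add a small amount of fresh noise, as in Monte Carlo risk estimation [12]. Let $W$ have independent Gaussian entries of mean zero and variance $1/n$. We use

$$\hat D(t)=\frac2{\epsilon^2}\Big(|\eta_t(Y+\epsilon W)|_*-|\eta_t(Y)|_*\Big). \tag{14}$$

This requires the noise variance but not the noise law.

### C. Convergence

Start from $[0,t_0]$. At each step, evaluate $tN_n(t)-\hat D(t)$ at the midpoint. Keep the left half if the value is positive and the right half otherwise. Let $t(j)$ be the midpoint after $j$ steps.

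*Theorem 3:* For each $\gamma>0$ there is $\epsilon_0(c,\gamma)>0$ with the following property. Use either (13), or (14) with a fixed $\epsilon\in(0,\epsilon_0]$. Then, for every signal sequence and every fixed $j$,

$$\Pr\{|t(j)-t_n^*|\le\gamma+2^{-j}t_0\}\to1 .$$

*Proof:* By (11) and compactness, there is $\theta>0$, independent of $\nu$, such that $|J_\nu'(t)|\ge4\theta$ whenever $t\in[0,t_0]$ and $|t-t^*(\nu)|\ge\gamma/2$. Assume again that $\nu_n\to\nu$. Only finitely many midpoints can occur. It is therefore enough to show, for each fixed $t$, that $|\hat D(t)-D(t)|\le\theta$ with probability tending to one. Every decision made at distance at least $\gamma/2$ from $t^*$ is then correct.

For (13), given $Y$, the difference $\hat D(t)-D_n(t)$ is centered with variance $O(1/(mn))$.

For (14), the function $s\mapsto|\eta_t(X+sZ)|_*$ is convex. The quantity $D_n$, computed for the signal $X/s$ and the threshold $t/s$, is a subgradient of it and is bounded by $\|Z\|$. Dominated convergence gives, in mean,

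$$|\eta_t(X+sZ)|_*-|\eta_t(X)|_*\to\int_0^sD_{\nu/u}(t/u)\,du .$$

The limit does not depend on the noise law, and $(Z+\epsilon W)/\sqrt{1+\epsilon^2}$ is again a noise of the type in (1). Thus (14) converges to

$$\frac2{\epsilon^2}\int_1^{\sqrt{1+\epsilon^2}}D_{\nu/u}(t/u)\,du .$$

For small $\epsilon$, this is within $\theta/2$ of $D_\nu(t)$, uniformly in $\nu$ and $t\in[0,t_0]$. ∎

## V. Nuclear-Norm Regularization with Linear Measurements

Suppose now that we observe only

$$b_l=\operatorname{tr}A_l^{\mathrm T}X+w_l,\qquad l=1,\ldots,M,$$

where $M/(mn)\to\delta\in(0,\infty)$. The entries of the $A_l$ and the noises $w_l$ are independent centered Gaussian variables, with variances $1/M$ and $\sigma^2/n$ respectively, where $\sigma>0$. Let

$$\hat X(\lambda)\in\arg\min_B\ \frac12\sum_l\big(b_l-\operatorname{tr}A_l^{\mathrm T}B\big)^2+\lambda\sum_i\sigma_i(B).$$

Each trial value of $\lambda$ requires solving a convex program, so it matters whether a local search can be trusted.

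*Theorem 4:* Suppose $\nu_n\to\nu$ and the operator norms of the signals are bounded. For each $\lambda>0$, $\|\hat X(\lambda)-X\|^2$ converges in probability to a constant $R(\lambda)$. The function $R$ is continuous and quasi-convex, and takes no value other than $\int x^2d\nu$ more than twice. In particular, every local minimum whose value differs from the error $\int x^2d\nu$ of the zero estimate is global.

See Appendix D for the proof. Limits of this kind are known for general convex penalties [14]. The new assertion concerns the shape of $R$. The passage from denoising to linear measurements follows the plan used in [2] for the LASSO.

## VI. Conclusion

The uniqueness of the optimal soft threshold persists, in the large-matrix limit, when the transform is the singular value decomposition of the data. It holds for every nonzero signal spectrum and every i.i.d. centered noise of finite variance, with a universal slope for the normalized gradient. This justifies local search for SVT on $[0,t_0]$, and gives quasi-convexity for nuclear-norm regularization with Gaussian measurements.

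Two questions remain open. One is whether the MSE in Gaussian noise is exactly unimodal at every finite size. The other is the best constant in (5), which lies between $1/5$ and $2/5$.

## Appendix A: Proof of Proposition 1

*1) The limiting spectrum.* We use the following result [10, Th. 1.1]. If $\nu(\{\infty\})=0$ and $s>0$, the empirical singular value distribution of $X+sZ$ converges weakly, in probability, to a law $\mu_s$ depending only on $c,\nu,s$. For $\operatorname{Im}z>0$, put

$$g_1=c\int\frac{z\,d\mu_s(y)}{z^2-y^2},\quad g_2=g_1+\frac{1-c}z,\quad \omega_1=z-s^2g_2,\quad\omega_2=z-s^2g_1,$$

and $d=\omega_1\omega_2-x^2$. The equation of [10], written at the point $z^2$, is the first of

$$g_1=c\int\frac{\omega_2}{d}\,d\nu(x),\qquad g_2=c\int\frac{\omega_1}{d}\,d\nu(x)+\frac{1-c}{\omega_2}. \tag{15}$$

The second follows from $\omega_2g_2-\omega_1g_1=1-c$. Note that $d\ne0$, since both $\omega_j$ lie in the upper half-plane.

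Define a symmetric $2\times2$ matrix $K$ by

$$K_{11}=c\int\frac{\omega_2^2}{d^2}d\nu,\qquad K_{12}=c\int\frac{x^2}{d^2}d\nu,\qquad K_{22}=c\int\frac{\omega_1^2}{d^2}d\nu+\frac{1-c}{\omega_2^2}.$$

Define $F$ in the same way, with $\omega_1,\omega_2,d$ replaced by their moduli. Differentiating (15), and taking its imaginary part, gives

$$\partial g_i=-\sum_jK_{ij}\,\partial\omega_j,\qquad -\operatorname{Im}g_i=\sum_jF_{ij}\operatorname{Im}\omega_j. \tag{16}$$

Take $s=1$. Both $\operatorname{Im}\omega_j$ are at least $-\operatorname{Im}g_1>0$, so $F_{11}\le1$. By Cauchy–Schwarz,

$$|g_1|^2\le cF_{11}\le c. \tag{17}$$

Hence $\mu_1$ has a density bounded by $2/(\pi\sqrt c)$.

For general $\nu$, let $X^\Lambda$ be $X$ with its singular values clipped at $\Lambda$. Write $\mathbf A=\begin{pmatrix}0&A\\A^{\mathrm T}&0\end{pmatrix}$ and $G_A=(z-\mathbf A)^{-1}$. Then

$$G_{X+Z}-G_{X^\Lambda+Z}=(I+G_{X+Z}\mathbf Z)(G_X-G_{X^\Lambda})(I+\mathbf ZG_{X^\Lambda+Z}).$$

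The middle factor has operator norm at most $2/(\Lambda-|z|)$. For fixed $z$, the normalized trace of the left side is therefore $O((1+\|Z\|^2)/\Lambda)$, uniformly in $n$. The same applies with $sZ$ in place of $Z$.

Letting $n\to\infty$ and then $\Lambda\to\infty$ shows that $\mu_s$ exists on $[0,\infty]$ for every $\nu$. The density bound persists on $[0,\infty)$. Thus the monotone functions $N_n$ converge, uniformly on bounded intervals, to the continuous function $N(t)=\mu_1((t,\infty])$.

*2) The noise content.* Let $\kappa_n=\frac1m\sum_iu_i^{\mathrm T}Zv_i\,\delta_{y_i}$. The matrices $u_iv_i^{\mathrm T}$ are orthonormal for the trace inner product, so

$$|\kappa_n|((t,t'])\le\|Z\|\,[N_n(t)-N_n(t')]^{1/2}. \tag{18}$$

For an even $C^2$ function $f$ with bounded $f''$, put $\phi_n(s)=\frac1m\sum_if(\sigma_i(X+sZ))$. Then

$$\phi_n'(s)=\frac1{2m}\operatorname{tr}\big[f'(\mathbf X+s\mathbf Z)\mathbf Z\big],\qquad \phi_n'(1)=\int f'\,d\kappa_n .$$

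A Lipschitz function of a symmetric matrix is Lipschitz in the Frobenius norm with the same constant. Hence $\phi_n'$ has Lipschitz constant at most $\|f''\|_\infty\|Z\|^2$.

If $f$ has a finite limit at $\infty$, then $\phi_n(s)\to\int f\,d\mu_s$ for each $s>0$. Comparing derivatives with difference quotients shows that this limit is differentiable in $s$ and that

$$\int f'\,d\kappa_n\to\frac{d}{ds}\int f\,d\mu_s\Big|_{s=1}. \tag{19}$$

Now let $f'$ vanish on $[0,\Lambda]$, rise to one on $[\Lambda,2\Lambda]$ with $|f''|\le2/\Lambda$, and equal one afterwards. Then $\phi_n'(0)$ is centered with variance at most $1/(mn)$. Therefore $|\int f'd\kappa_n|\le2/\Lambda+o(1)$ in probability.

The indicator of $(t,\infty)$ is a sum of three functions: a smooth function of compact support, a step of the kind just considered, and a function bounded by one and supported in $(t,t+\epsilon]$. Apply (19), the last estimate, and (18), respectively. Letting $\Lambda\to\infty$ and $\epsilon\to0$ shows that $D_n(t)$ converges in probability to a constant $D(t)$ depending only on $c,\nu,t$. By (18), $D$ is continuous and the convergence is uniform on bounded intervals. It also holds in mean, since $|D_n|\le\|Z\|$. Equation (3) follows from (2) and $L_n(0)=\|Z\|^2$.

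*3) Continuity.* Let $\nu^j\to\nu$. For each $j$, choose a signal of size $n_j$ so large that its spectrum is within $1/j$ of $\nu^j$, and that $N_{n_j},D_{n_j}$ are within $1/j$ of $N_{\nu^j},D_{\nu^j}$ uniformly on $[0,j]$, in mean. The spectra of these signals converge to $\nu$. Parts 1) and 2) then give $N_{\nu^j}\to N_\nu$ and $D_{\nu^j}\to D_\nu$, uniformly on bounded intervals.

*4) The bounds.* We may take Gaussian noise. Its operator norm tends to $t_0$, so $|D|\le t_0N$.

To prove (4), assume $T<\infty$. By Weyl's inequality, $\nu$ has bounded support, so we may take signals of bounded operator norm. Let $U$ consist of the top $j=\lfloor\epsilon m\rfloor$ left singular vectors of $Z$. We have $E\,UU^{\mathrm T}=(j/m)I$, and $UU^{\mathrm T}$ is unchanged under $Z\mapsto-Z$. Therefore

$$\frac1jE\sum_{i\le j}\sigma_i(Y)^2\ge\frac1jE\|U^{\mathrm T}Y\|_F^2=\|X\|^2+\frac1jE\sum_{i\le j}\sigma_i(Z)^2 ,$$

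with singular values in decreasing order. The upper limit of the left side is at most $T^2$. Letting $n\to\infty$ and then $\epsilon\to0$ proves (4). ∎

## Appendix B: Proof of Lemma 1

The law $\mu_1$ has compact support, as is seen by taking Gaussian noise. By (15) and (17), $g_1$ is a bounded algebraic function on the upper half-plane. By its Puiseux expansions, it extends Hölder continuously to the real axis and is analytic at all but finitely many real points. Its boundary values are $g_1=Hp-ip$. Thus, for real $y\neq0$,

$$k=\operatorname{Re}(g_1+g_2),\qquad -\operatorname{Im}g_1=-\operatorname{Im}g_2=\operatorname{Im}\omega_1=\operatorname{Im}\omega_2=p. \tag{20}$$

Suppose $c<1$ and $g_1(0)\ne0$. As $z\to0$, we would have $\omega_1\to\infty$ and $\omega_2\to-g_1(0)$. Then (15) would give $g_1(0)=0$. Hence $a\,p(0)=0$.

*1) The formula for $D$.* Since $K$ is symmetric, (16) implies

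$$\sum_i(\partial_sg_i\,\partial_z\omega_i-\partial_zg_i\,\partial_s\omega_i)=0 .$$

Substituting the definitions of the $\omega_i$ gives $\partial_sg_1=-\partial_z(g_1g_2)$ at $s=1$. Let $\kappa=-dD$ be the limit of $\kappa_n$. Equation (19) with $f(y)=z/(z^2-y^2)$ gives

$$\partial_sg_1=-\partial_z\Big[c\int\frac{y\,d\kappa(y)}{z^2-y^2}\Big].$$

The bracket therefore equals $g_1g_2$, since both vanish at infinity. By (20), $-\operatorname{Im}(g_1g_2)=pk$ on $(0,\infty)$. Stieltjes inversion gives $d\kappa=k\rho\,dy$ there.

*2) Monotonicity.* Consider a point $y>0$ of analyticity with $p(y)>0$. By (16) and (20), the symmetric nonnegative matrix $F$ has row sums one. Since $|K_{ij}|\le F_{ij}$, the operator norm of $K$ is at most one. Hence

$$|g_1'|^2+|g_2'|^2\le|1-g_2'|^2+|1-g_1'|^2,$$

which says $k'\le1$. On an interval where $p=0$, (8) shows that $k$ is decreasing. By continuity, $k'\le1$ at all points of analyticity. Thus $S$ is nondecreasing on $(0,\infty)$.

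*3) Positivity.* By (15), $\omega_1g_1=c+c\int(x^2/d)\,d\nu$. Where $p>0$, the imaginary part of this identity reads $-pS=-F_{12}\,p\,(y+S)$. Since $1-F_{12}=F_{11}>0$, we obtain $S=yF_{12}/F_{11}\ge0$. ∎

## Appendix C: Proof of Lemma 2

We may assume $P=p(t)>0$, so that $S(t)\ge0$. We prove one estimate for the mass near $t$ and another for the mass farther away, and then combine them.

*1) The near estimate.* For $\ell>0$ and $I=[t,t+\ell]$, we claim that

$$2\int_Ip\ge A(\ell)-\frac\ell2[S(t+\ell)-S(t)], \tag{21}$$

where

$$A(\ell)=\int_0^\ell\sqrt{(\ell-x)(x+4P^2/\ell)}\,dx .$$

We first add mass to $I$ until $S$ becomes constant there, using the classical inversion of the finite Hilbert transform [15]. Write $x=t+\frac\ell2(1-\cos\theta)$ and regard $S$ as a nondecreasing function of $\theta\in[0,\pi]$. Write its cosine series as $b-\sum_{j\ge1}s_j\cos j\theta$. Set $q=0$ outside $I$ and, on $I$,

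$$q=\frac12\sum_{j\ge1}s_j\sin j\theta=\frac{\sin\theta}{2\pi}\int_0^\pi\frac{S(\theta)-S(\varphi)}{\cos\varphi-\cos\theta}\,d\varphi .$$

The integral form shows that $q\ge0$. By Privalov's theorem on conjugate functions, $q$ is Hölder continuous. It vanishes at both ends of $I$. The finite Hilbert transform takes $\sin j\theta$ to $-\cos j\theta$, so $2Hq=S-b$ on $I$. Also,

$$2\int_Iq=\frac{\pi\ell}4s_1=\frac\ell2\int_0^\pi\sin\theta\,dS(\theta)\le\frac\ell2[S(t+\ell)-S(t)]. \tag{22}$$

Put $u=p+q$ and $w=u\,(S-2Hq-b)$. Then $w=0$ on $I$. The function $Hq$ is continuous, and it is nonincreasing on each side of $I$. Hence $w\ge0$ to the right of $I$.

Next let $x<t$, with $x\neq0$ and $p(x)>0$. Then $S(x)\le S(t)$. For $x>0$ this is monotonicity, and for $x<0$ it follows from $S(x)=-S(-x)\le0$. Also $2Hq(x)\ge2Hq(t)=S(t)-b$. Hence $w\le0$ to the left of $I$. The same inequality for $Hq$ gives

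$$b_0:=b+2Hq(0)\ge S(t)\ge0 .$$

We now square the Cauchy transform, a standard device for equilibrium measures [16]. Let

$$Q(z)=\frac az+\frac1\pi\int\frac{u(x)}{z-x}\,dx-\frac{z-b}2 .$$

Its boundary values from above are $Q=-\frac12(S-2Hq-b)-iu$. Thus $\operatorname{Im}Q^2=w$, and $Q^2=-u^2$ on $I$.

At infinity, $Q^2=(z-b)^2/4+C+O(1/z)$ with $C$ real. Near zero, $Q^2=a^2/z^2+ab_0/z+O(|z|^{\gamma-1})$ for some $\gamma>0$, because $Hp(0)=0$ and $a\,p(0)=0$. Cauchy's formula therefore gives

$$Q(z)^2=\frac{(z-b)^2}4+C+\frac{a^2}{z^2}+\frac{ab_0}z+\frac1\pi\int\frac{w(x')}{x'-z}\,dx' .$$

By the signs of $w$, for $x$ in the interior of $I$ this reads

$$u(x)^2+\frac{(x-b)^2}4=-C-\frac{a^2}{x^2}-\frac{ab_0}x-\frac1\pi\int_{\mathbb R\setminus I}\frac{|w(x')|}{|x'-x|}\,dx' .$$

Every term on the right is concave in $x$. Hence $u(t+x)^2-x(\ell-x)/4$ is concave on $[0,\ell]$. It equals $P^2$ at $0$ and is nonnegative at $\ell$. It follows that

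$$u(t+x)^2\ge P^2\Big(1-\frac x\ell\Big)+\frac{x(\ell-x)}4 .$$

Thus $2\int_Iu\ge A(\ell)$. Subtracting (22) proves (21).

*2) The far estimate.* For $0<y_1<y_2$, we claim that

$$[k(y_2)-k(y_1)]_+^2\le\frac{16}\pi\int_{y_1}^{y_2}p. \tag{23}$$

Put $\ell=k(y_2)-k(y_1)$ and assume $\ell>0$. By (9), $\ell\le y_2-y_1$. Consider the Marchenko–Pastur density $\psi(x)=\frac2{\pi\ell}\sqrt{(\ell-x)/x}$ on $(0,\ell)$. Its mean is $\ell/4$, and

$$f(r):=\mathrm{p.v.}\!\int\frac{\psi(x)}{r-x}\,dx=\begin{cases}2/\ell,&0<r<\ell,\\ (2/\ell)\big(1-\sqrt{1-\ell/r}\big),&r<0\text{ or }r\ge\ell.\end{cases}$$

By (9), $k(y_2)\le k(y_2-x)+x$ and $k(y_1)\ge k(y_1+x)-x$ for $0\le x\le\ell$. Average these inequalities against $\psi$. With $d\chi=p\,dx/\pi+a\delta_0$, the antisymmetry of the Hilbert transform gives

$$\ell\le\frac\ell2+2\int[f(y_2-x)+f(x-y_1)]\,d\chi(x).$$

The exchange of integrals is valid because $p\in L^3$ and $\psi\in L^{3/2}$.

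For $x\in(y_1,y_2)$, the bracket is at most $4/\ell$. For $x$ at distance $r>0$ from this interval, it is at most

$$f(-r)+f(r+\ell)=\frac2\ell\left(2-\sqrt{\frac{r+\ell}r}-\sqrt{\frac r{r+\ell}}\right)\le0,$$

since $f$ decreases on $[\ell,\infty)$. Hence $\ell/2\le\frac8{\pi\ell}\int_{y_1}^{y_2}p$, which is (23).

*3) Combination.* Put $\beta=5P/4$. The desired inequality (10) is $\beta[k(y)-k(t)]\le2\int_t^yp$. For $\ell\le2\beta$, (21) and the monotonicity of $S$ give

$$2\int_t^{t+\ell}p-\beta[k(t+\ell)-k(t)]\ge A(\ell)-\beta\ell. \tag{24}$$

Since $A(\ell)\ge\int_0^\ell2P\sqrt{1-x/\ell}\,dx=\frac43P\ell>\beta\ell$, this proves (10) when $y-t\le2\beta$.

Suppose $y>t+2\beta$, and take $\ell=2\beta=2.5P$. The integrand of $A(\ell)$ describes a circle with center $0.45P$ and radius $2.05P$. It is at least $2P$ on $[0,0.45P]$. Thus

$$A(2\beta)\ge\Big(0.9+\frac\pi4(2.05)^2\Big)P^2>4.2P^2>2\beta^2\Big(1+\frac1\pi\Big).$$

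The right side of (24) therefore exceeds $2\beta^2/\pi$. On the other hand, (23) and the arithmetic–geometric mean inequality give

$$2\int_{t+2\beta}^yp-\beta[k(y)-k(t+2\beta)]\ge-\frac{2\beta^2}\pi .$$

Adding this to (24) proves (10). ∎

## Appendix D: Proof of Theorem 4

*1) An equivalent denoising problem.* Let $Z$ be Gaussian. For $\tau,\alpha>0$, put $\Delta=\eta_{\alpha\tau}(X+\tau Z)-X$. SVT is the proximal map of the nuclear norm [4]. Hence, for every $B$,

$$\alpha|X+B|_*-\langle Z,B\rangle\ge\alpha|X+\Delta|_*-\langle Z,\Delta\rangle-\frac{\langle\Delta,B-\Delta\rangle}\tau. \tag{25}$$

By Proposition 1 and the bounds on the operator norms, in probability,

$$
\begin{aligned}
\|\Delta\|^2&\to r=\tau^2J_{\nu/\tau}(\alpha),\\
|X+\Delta|_*&\to\zeta=\tau\int_\alpha^\infty N_{\nu/\tau},\qquad
\langle Z,\Delta\rangle\to e=\tau\int_\alpha^\infty D_{\nu/\tau}.
\end{aligned}
$$

These limits are continuous in $(\tau,\alpha)$.

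Apply (25) at two levels $\tau_1,\tau_2$ with the same $\alpha$, taking $B$ to be the other error. Adding the results and using Cauchy–Schwarz gives

$$\big(\|\Delta_1\|/\tau_1-\|\Delta_2\|/\tau_2\big)\big(\|\Delta_1\|-\|\Delta_2\|\big)\le0 .$$

So $J_{\nu/\tau}(\alpha)$ is nonincreasing in $\tau$. As $\tau\to\infty$, it tends to the pure-noise risk $J^0(\alpha)=\int(y-\alpha)_+^2d\mu^0(y)$, where $\mu^0$ is the limiting noise spectrum. It follows that the equation

$$J_{\nu/\tau}(\alpha)=\delta(1-\sigma^2/\tau^2) \tag{26}$$

has a solution exactly when $J^0(\alpha)<\delta$. This condition defines an interval $\alpha>\alpha_0$, with $\alpha_0\ge0$. The solution $\tau(\alpha)$ is unique and continuous, and at it $r=\delta(\tau^2-\sigma^2)$.

For any $s>0$, we have $\tau(\alpha)\le s$ if and only if $J_{\nu/s}(\alpha)\le\delta(1-\sigma^2/s^2)$, and likewise for equality. By Theorem 1, these sublevel sets are intervals. The level sets have at most two points, unless the level is the final constant value $s^{-2}\int x^2d\nu$ of $J_{\nu/s}$. Thus $r$, as a function of $\alpha$, has all the properties claimed for $R$.

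*2) The relation between $\alpha$ and $\lambda$.* From now on, let $\tau=\tau(\alpha)$ and $\beta=\tau-e/\delta$. Put

$$\Phi(B)=\delta\sqrt{\sigma^2+\|B\|^2/\delta}-\langle Z,B\rangle .$$

By (25) and (26), uniformly for bounded $\|B\|$,

$$\Phi(B)+\alpha|X+B|_*\ge\delta\beta+\alpha\zeta+\Gamma(\|B\|)-o(1), \tag{27}$$

where

$$\Gamma(x)=\delta\sqrt{\sigma^2+x^2/\delta}-\frac{\delta\sigma^2+x\sqrt r}\tau .$$

By Cauchy–Schwarz, $\Gamma\ge0$, with equality only at $x=\sqrt r$. Also $\Phi(\Delta)\to\delta\beta$.

Let $\alpha'>\alpha$, and use primes for the corresponding quantities. Taking $B=\Delta'$ in (27), and then exchanging the roles, gives

$$\delta\beta'+\alpha\zeta'\ge\delta\beta+\alpha\zeta,\qquad \delta\beta+\alpha'\zeta\ge\delta\beta'+\alpha'\zeta' .$$

These imply $\zeta'\le\zeta$ and then $\beta'\ge\beta$. Hence $\lambda(\alpha)=\alpha\beta$ is strictly increasing where it is positive.

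For large $\alpha$, the thresholded matrix vanishes, so $\beta=\tau\ge\sigma$ and $\lambda(\alpha)\to\infty$. If $\alpha_0=0$, the monotonicity of $\beta$ gives $\limsup_{\alpha\downarrow0}\lambda(\alpha)\le0$. If $\alpha_0>0$, then $J^0(\alpha_0)=\delta$ and $\tau\to\infty$ as $\alpha\downarrow\alpha_0$. In that case

$$\frac\beta\tau\to1-\frac1\delta\int y(y-\alpha_0)_+\,d\mu^0(y)<1-\frac{J^0(\alpha_0)}\delta=0 .$$

Thus $\lambda(\alpha)$ is an increasing homeomorphism from the interval $\{\beta>0\}$ onto $(0,\infty)$.

*3) Identification of the error.* Fix $\lambda=\alpha\beta>0$. Let $\mathcal P(B)$ be the objective defining $\hat X(\lambda)$, evaluated at $X+B$ and divided by $m$. With an independent standard Gaussian vector $\xi\in\mathbb R^M$, put

$$\mathcal Q(B)=\frac1{2m}\left(\Big\|w-\frac{\|B\|_F}{\sqrt M}\xi\Big\|_2-\sqrt{\frac nM}\operatorname{tr}Z^{\mathrm T}B\right)_+^2+\lambda|X+B|_* .$$

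The convex Gaussian min–max theorem [13], [14], applied to the squared loss, states the following. For every compact set $\mathcal K$ and every real $x$,

$$\Pr\{\min_{\mathcal K}\mathcal P<x\}\le2\Pr\{\min_{\mathcal K}\mathcal Q\le x\}.$$

If $\mathcal K$ is also convex, then $\Pr\{\min_{\mathcal K}\mathcal P>x\}\le2\Pr\{\min_{\mathcal K}\mathcal Q\ge x\}$.

By the law of large numbers, $\mathcal Q(B)=\Phi(B)_+^2/(2\delta)+\lambda|X+B|_*+o(1)$, uniformly for bounded $\|B\|$. Since $\Phi_+^2/(2\delta)\ge\beta\Phi-\delta\beta^2/2$, (27) gives

$$\mathcal Q(B)\ge\frac{\delta\beta^2}2+\lambda\zeta+\beta\,\Gamma(\|B\|)-o(1),\qquad \mathcal Q(\Delta)\to\frac{\delta\beta^2}2+\lambda\zeta .$$

Fix $\epsilon\in(0,1)$. Apply the second comparison to the ball $\|B\|\le\sqrt r+1$. Apply the first to the part of this ball on which $\big|\|B\|-\sqrt r\big|\ge\epsilon$. With probability tending to one, every minimizer of $\mathcal P$ on the ball then has norm within $\epsilon$ of $\sqrt r$. By convexity, so does every global minimizer. Therefore $R(\lambda(\alpha))=r$, and parts 1) and 2) complete the proof. ∎
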